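# On-line Gibbs learning: global convergence, the batch rate and a critical Hölder exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line Gibbs learning is a rule for training networks whose error function may be discontinuous. It uses one example at each step and stores only the current student. Kim and Sompolinsky claimed that it reaches a global minimum of the generalization error, even with a noisy teacher, and about as fast as batch learning. The first claim was later disputed.

We prove that the process converges to the global minima under an explicit schedule, provided that the error function is Hölder continuous in the mean with an exponent larger than 1/2. If the global minima are sharp, as for a non-degenerate teacher with noisy answers, a faster schedule gives excess error $(\log n)^{O(1)}/n$ from every initial state, with high probability.

The exponent 1/2 is critical. At that exponent we construct a 0–1 error function whose generalization error is smooth and has only global minima, but for which the student approaches the global *maxima* along a subsequence.

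## List of symbols

| Symbol | Meaning |
|---|---|
| $X$ | the torus $\mathbb R^d/\mathbb Z^d$ of students |
| $(V,\nu)$ | probability space of examples |
| $\mathcal E(x,v)$ | on-line error, measurable with values in $[0,1]$ |
| $F$, $F_*$ | global error $F(x)=\int\mathcal E(x,v)\,d\nu(v)$ and its minimum |
| $\pi_T$ | probability measure with density proportional to $e^{-F/T}$ |
| $H_t$ | convolution with the Gaussian law $N(0,tI)$ |
| $\Vert f\Vert$, $[f]_a$ | supremum norm and $a$–Hölder seminorm |
| $d_{TV}$ | total variation distance |
| $A\lesssim B$ | $A\le CB$ for a constant $C$ |

## 0 – Introduction

When a network is built from threshold units, its error on a single example takes the values 0 and 1, and there is no gradient to follow. Kim and Sompolinsky ([KS1], [KS2]) proposed the following rule. Given an example $v$, the student $x$ moves to $x+u$, where $u\in\mathbb R^d$ has density proportional to

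$$\exp\Big(-\frac1{2T}\Big(\mathcal E(x+u,v)+\frac{|u|^2}{\delta^2}\Big)\Big).\tag{0.1}$$

Here $T$ is the temperature and $\delta$ is the learning step; their parameter $\lambda$ equals $2/\delta^2$. From formal expansions and simulations they concluded that the student reaches a global minimum of $F$ as $\delta,T\to0$, at a rate similar to that of batch learning. A local analysis of related rules appears in [BSS].

Chapter 3 of the thesis [Th] objects that the rates in these limits were not specified, and shows that the process with $T=0$ can be trapped. For a variant of the rule it proves convergence with a noisy teacher in a special case, in which the sets $C_x=\{v:\mathcal E(x,v)=0\}$ are nested and $F$ has a single critical point. The general problem of a noisy teacher is left open there.

The theory of annealing does not settle the matter. The results of [GM] and [RRT] concern algorithms which receive estimates of a gradient. In [ZLC] the 0–1 error is first replaced by a smooth function. Annealing with noisy function values ([GP], [BG]) uses a growing number of examples at each step. We know of no earlier proof of global convergence for (0.1) with a discontinuous error function.

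We show that the process (0.1) is close in total variation to the Langevin diffusion in the potential $F$, although it never evaluates $F$. The estimate is nearly invariant under scaling, so it remains useful at temperatures of order $1/n$. This gives both global convergence and the batch rate up to logarithms. We also show that the continuity assumption of [Th] is not enough, and find the exact Hölder exponent at which convergence breaks down.

The results are stated in the first section. The second contains the approximation theorem, and the third derives the convergence theorems from it. The counterexample occupies the fourth section. Throughout, functions on $X$ are regarded as periodic functions on $\mathbb R^d$.

## 1 – The model, the results and some examples

Let $(V_n)$ be i.i.d. with law $\nu$. The student $X_{n+1}$ is obtained from $X_n$ by (0.1), using the example $V_n$ and parameters $\delta_n>0$, $0<T_n\le1$. An example includes the teacher's answer, so the teacher may be noisy and need not be one of the students.

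For $0<a\le1$ and $L\ge1$ we consider two conditions.

**(H$_a$)** *For every $x$ and every $r>0$,*
$$\int\sup_{|u|\le r}|\mathcal E(x+u,v)-\mathcal E(x,v)|\,d\nu(v)\le Lr^a.$$

**(H$'_a$)** *For every $x$ and $y$,*
$$\int|\mathcal E(x,v)-\mathcal E(y,v)|\,d\nu(v)\le L|x-y|^a.$$

The first integral is an upper integral if necessary. The first condition implies the second, and the second gives $[F]_a\le L$. For a 0–1 error function, (H$'_a$) reads $\nu(C_x\Delta C_y)\le L|x-y|^a$, a quantitative form of the assumption in [Th]. Neither condition requires any $\mathcal E(\cdot,v)$ to be continuous.

We call a schedule *admissible* if $\delta_n=n^{-b}$ with $0<b<1/2$, the sequence $T_n$ decreases to 0, and $1/T_{n+1}-1/T_n=O(1/n)$. In particular $1/T_n=O(\log n)$. The depth of $F$ is

$$\operatorname{dep}(F)=\max_{x,y}\Big(\inf_\Gamma\max_\Gamma F-F(x)-F(y)\Big)+F_*\in[0,1],$$

where $\Gamma$ ranges over the paths from $x$ to $y$.

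**Theorem 1.1.** *Let $a>1/2$ and let the schedule be admissible. Assume one of the following:*

*a) (H$'_a$) holds and $T_n\log n\to\infty$;*

*b) (H$_a$) holds and $\displaystyle\liminf_n T_n\log n>\frac{\operatorname{dep}(F)}{\min\{1-2b,\ (2a-1)b\}}$.*

*Then, for every initial distribution, $d_{TV}(\operatorname{law}X_n,\pi_{T_n})\to0$. In particular $F(X_n)\to F_*$ in probability.*

Thus the single schedule $\delta_n=n^{-1/3}$, $T_n=(\log(n+2))^{-1/2}$ works for every problem with $a>1/2$. Under (H$_1$) one may take $T_n=4/\log n$ for large $n$.

For the rate of convergence we assume that the global minima are sharp:

**(S)** *The set $\mathcal M$ of global minimizers is finite, and $F(x)-F_*\ge\kappa\operatorname{dist}(x,\mathcal M)$ for some $\kappa>0$ and all $x$.*

This allows infinitely many other local minima, which may accumulate at $\mathcal M$.

Let $(q_j)_{j\ge0}$ be a nondecreasing sequence of positive integers. We run the process in stages. Stage $j$ consists of $2^jq_j^5$ steps with

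$$T=2^{-j},\qquad \delta=2^{-j}q_j^{-2}.\tag{1.1}$$

Let $n_j$ be the number of examples used by the end of stage $j$, and let $Z_j$ be the student at that time.

**Theorem 1.2.** *Assume (H$_1$) and (S). There are $c>0$, depending only on $d$ and $L/\kappa$, and $C$, independent of $(q_j)$, such that for every initial state*

$$\mathbb P\Big(F(Z_j)-F_*\le \frac{q_j^6}{n_j}\ \text{ for all } j\Big)\ge1-C\sum_{j\ge0}(j+1)^2q_j^{-c}.$$

Given $n$ examples, take $q_j=(j+\lceil\log n\rceil)^K$ with an integer $K\ge4/c$, and stop after the last complete stage. With probability tending to 1, the excess error is then $O((\log n)^{6K}/n)$. The choice $q_j=\lceil\exp\sqrt{j+\log n}\,\rceil$ gives $n^{-1+o(1)}$ and requires no knowledge of the problem.

**Theorem 1.3.** *For every admissible schedule there is a 0–1 error function on the circle which satisfies (H$_{1/2}$) and has the following properties:*

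*a) $F(x)=p_0\cos^2(2\pi x)+(1-p_0)/3$ for some $p_0\in[1/2,1)$;*

*b) for every initial distribution, $F(X_n)\to\max F$ in probability along a subsequence.*

**Example 1.4:** Consider a layer of adaptive threshold units followed by a fixed Boolean function. This includes the Perceptron, the committee and parity machines, and the intersections of halfspaces of [Th, Chapter 2]. The weights and threshold of a unit form a unit vector, which we write in spherical angles. The students then form a torus.

Suppose the inputs have a bounded density with bounded support. The answer to an input can vary on a ball of students of radius $r$ only if the input lies within $O(r)$ of one of finitely many hyperplanes. Hence (H$_1$) holds for every teacher, and Theorem 1.1 applies.

**Example 1.5:** Suppose, in addition, that the teacher is a student $x^*$ whose answer is reversed with probability at most $p<1/2$. This probability may depend on the input. Then

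$$F(x)-F(x^*)\ge(1-2p)\,\nu\{x\text{ and }x^*\text{ disagree}\}.$$

So (S) holds whenever the probability of disagreement grows at least linearly with the distance from finitely many copies of $x^*$. In this situation batch learning has excess error of order $1/n$, up to a logarithm ([MN]). No method improves on the order $1/n$ even for the noiseless Perceptron in the plane.

## 2 – Approximation by a diffusion

In this section $a>1/2$, and constants depend only on $a$ and $d$. Fix $\delta>0$ and $0<T\le1$. We assume either (H$_a$) or (H$'_a$); **in the second case $L$ is replaced by $Le^{1/(2T)}$ in all estimates.** Put

$$h=\delta\sqrt T,\quad \ell=(T/L)^{1/a},\quad \varepsilon=(\delta/\ell)^a,\quad B=\ell^{-a}h^{a-1},\quad\Lambda=\log(e+\ell/h).$$

Thus $h$ is the size of the thermal noise, and $F$ varies by at most $T$ over a distance $\ell$. Note that $hB\le\varepsilon$. Let $\bar F=H_{h^2}F$, so that $\|\bar F-F\|\lesssim Lh^a$.

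Consider finitely many consecutive steps with $\delta_k\in[\delta/2,\delta]$ and $T_k\in[T,\min(2T,1)]$. Assign to the $k$-th step a time interval of length $h_k^2=T_k\delta_k^2$. On that interval let

$$dY_s=-\frac{\nabla\bar F(Y_s)}{2T_k}\,ds+dw_s,\tag{2.1}$$

where $w$ is a standard Brownian motion.

**Theorem 2.1.** *Suppose that $t=\sum h_k^2\ge\ell^2$, and start the student and $Y$ at the same point. The total variation distance between the law of the final student and that of $Y_t$ is at most $C\eta\,t/\ell^2$, where*

$$\eta=\varepsilon B\ell\Lambda^2=(\delta/\ell)^{2a-1}\,T^{(a-1)/2}\,\Lambda^2.$$

*Moreover, the laws of $Y_t$ for two initial points $x,x'$ are at distance at most $C|x-x'|/\ell$.*

We first examine a single step with parameters $\delta,T$. Let $\gamma=N(0,h^2I)$, let $P_{x,v}$ be the law (0.1) of $u$, and set

$$W(x)=\int\log\Big(\int e^{-\mathcal E(x+u,v)/(2T)}d\gamma(u)\Big)d\nu(v).$$

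The function $W$ is smooth. Differentiating the Gaussian density gives

$$\iint u\,dP_{x,v}(u)\,d\nu(v)=h^2\nabla W(x).\tag{2.2}$$

This is Tweedie's formula (see [E]), and the logarithm in the definition of $W$ is the local entropy of [C]. So the mean displacement is exactly a gradient, whatever the error function. It remains to control the rest of the law. Put

$$m_i=\sup_x\iint|u|^i\,d|P_{x,v}-\gamma|(u)\,d\nu(v).$$

**Lemma 2.2.** *We have*
$$m_0\lesssim hB,\qquad m_1\lesssim h^2B\log(e/T),\qquad m_2\lesssim h^2\varepsilon,\qquad \|W+F/(2T)\|\lesssim\varepsilon.$$

**Proof:** Assume (H$_a$) and fix $x$. For $r\ge h$ define

$$M(r)=M_v(r)=\sup_{s\ge r}\ \frac{\delta^2}{s^2}\sup_{|u|\le s}|\mathcal E(x+u,v)-\mathcal E(x,v)|.$$

Then $M(r)\le\delta^2/r^2$. Summing over dyadic values of $s$ gives $\int M(r)\,d\nu\lesssim L\delta^2r^{a-2}$.

The function $f(u)=(\mathcal E(x+u,v)-\mathcal E(x,v))/(2T)$ satisfies
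$$|f(u)|\le M(r)\,\frac{r^2+|u|^2}{2h^2}.$$
Suppose that $M(r)\le c_0=1/(16(d+2))$. Jensen's inequality and a Gaussian integral give

$$\Big|\log\int e^{-f}d\gamma\Big|\le(d+1)M(r)\frac{r^2}{h^2},\qquad
\Big|\log\frac{dP_{x,v}}{d\gamma}(u)\Big|\le(d+2)M(r)\frac{r^2+|u|^2}{h^2}.\tag{2.3}$$

For $|u|\ge r$ the last expression is at most $|u|^2/(8h^2)$. Since $|e^z-1|\le|z|e^{|z|}$ and $h\le\delta$, it follows that

$$|P_{x,v}-\gamma|\{|u|\ge r\}\lesssim M(r)\,e^{-r^2/(8\delta^2)}.$$

If $M(r)>c_0$, then $r\lesssim\delta$ and this inequality is trivial. Taking $r=h$, the same argument bounds the whole mass of $|P_{x,v}-\gamma|$ by $CM(h)$. Thus, for every $r\ge0$,

$$\int|P_{x,v}-\gamma|\{|u|\ge r\}\,d\nu\lesssim L\delta^2\max(r,h)^{a-2}e^{-r^2/(8\delta^2)}.$$

We have $L\delta^2=h^2\ell^{-a}$. The case $r=0$ therefore bounds $m_0$, and integration against $dr$ and $2r\,dr$ bounds $m_1$ and $m_2$. For the assertion about $W$, take $r=\delta/\sqrt{c_0}$, so that $M(r)\le c_0$ for every $v$, and integrate the first inequality of (2.3).

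Under (H$'_a$), put $\omega(u)=e^{-\mathcal E(x+u,v)/(2T)}$ and $z=\int\omega\,d\gamma$. Both $|\omega(u)/z-1|$ and $|\log(\omega(u)/z)|$ are at most

$$\frac{e^{1/(2T)}}{2T}\int|\mathcal E(x+u,v)-\mathcal E(x+u',v)|\,d\gamma(u').$$

Integrating over $v$ gives $m_i\lesssim h^{i+1}B$ and $\|W+F/(2T)\|\lesssim hB$, which suffices. ◇

Next we need regularity for the diffusion. Its drift may be as large as $B$, but the gradient bound below involves only the Hölder norm of the potential. This phenomenon is familiar for equations with distributional drift ([FIR]). The dyadic argument is borrowed from [OW].

We use the standard estimates, for $i=1,2$,

$$\|\nabla^iH_\tau f\|\lesssim\min\{\tau^{-i/2}\|f\|,\ \tau^{(a-i)/2}[f]_a\},\qquad[\nabla H_\tau f]_{1/2}\lesssim\tau^{-3/4}\|f\|.$$

Number the steps backwards, so that step 1 is performed last. Put $t_k=h_1^2+\dots+h_k^2$ and $U_k=-\bar F/(2T_k)$. Then

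$$[U_k]_a\lesssim\ell^{-a},\qquad\|\nabla U_k\|\lesssim B,\qquad\|\nabla^2U_k\|\lesssim B/h.$$

For a smooth function $g$ with $\|g\|\le1$, let $g_s$ solve

$$\partial_sg_s=\tfrac12\Delta g_s+\Gamma_s,\qquad \Gamma_s=\nabla U_k\cdot\nabla g_s\ \text{ on }(t_{k-1},t_k],\qquad g_0=g.$$

Then $\|g_s\|\le1$ and $g_t(x)=\mathbb E_xg(Y_t)$.

**Lemma 2.3.** *We have $\|\nabla g_s\|\lesssim\min(s,\ell^2)^{-1/2}$. If $\delta/\ell$ is sufficiently small and $s\le3\ell^2$, then*

$$\|\nabla^2g_s\|\lesssim A(s):=s^{-1}+B\Lambda s^{-1/2}.$$

**Proof:** We claim that for a smooth function $U$ and a smooth vector field $G$,

$$\|H_\tau(\nabla U\cdot G)\|\lesssim[U]_a\big(\tau^{(a-1)/2}\|G\|+\tau^{(2a-1)/4}[G]_{1/2}\big).\tag{2.4}$$

Put $\tau_i=2^{-i}\tau$, $K_i=\nabla H_{\tau_i}U$ and $\Phi_i=H_{\tau-\tau_i}(K_i\cdot G)$. The first term on the right of (2.4) bounds $\Phi_0$, and $\Phi_i\to H_\tau(\nabla U\cdot G)$. Also,

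$$\Phi_i-\Phi_{i-1}=H_{\tau-2\tau_i}\big(H_{\tau_i}(K_i\cdot G)-(H_{\tau_i}K_i)\cdot G\big).$$

The norm of this difference is $\lesssim\|K_i\|\tau_i^{1/4}[G]_{1/2}\lesssim[U]_a[G]_{1/2}\tau_i^{(2a-1)/4}$. Summation proves (2.4), since $a>1/2$.

Let $N(s)=\sup_{r\le s}\big(r^{1/2}\|\nabla g_r\|+r^{3/4}[\nabla g_r]_{1/2}\big)$, which is finite. In Duhamel's formula

$$g_s=H_sg+\int_0^sH_\tau\Gamma_{s-\tau}\,d\tau$$

write $H_\tau=H_{\tau/2}H_{\tau/2}$ and apply (2.4). The worst singularities are $(s-\tau)^{-3/4}$ and $\tau^{a/2-5/4}$, and both are integrable. We obtain

$$N(s)\lesssim1+(s/\ell^2)^{a/2}N(s).$$

Hence $N(s)\lesssim1$ for $s\le c\ell^2$. For larger $s$, restart the equation at time $s-c\ell^2$. This proves the first assertion.

For $s\le3\ell^2$ we now have
$$\|\Gamma_s\|\lesssim Bs^{-1/2},\qquad \|\nabla\Gamma_s\|\lesssim Bh^{-1}s^{-1/2}+B\|\nabla^2g_s\|.$$
Let $K=\sup_{s\le3\ell^2}\|\nabla^2g_s\|/A(s)<\infty$, and apply Duhamel's formula from time $s/2$. Bound $\|\nabla^2H_\tau\Gamma\|$ by $C\|\Gamma\|/\tau$ when $\tau\ge h^2$, and by $C\|\nabla\Gamma\|/\sqrt\tau$ otherwise. This gives $K\lesssim1+hBK$. Since $hB\le\varepsilon$ is small, $K\lesssim1$. ◇

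The drifts $\nabla W$ and $\nabla U_k$ need not be close, although their potentials are. We deal with this by adding a corrector to the test function, in the spirit of [K].

**Proof of Theorem 2.1:** The last assertion follows from the gradient bound in Lemma 2.3.

For the first assertion we may assume that $\delta/\ell$ is small, since otherwise $\eta\gtrsim1$. Then $B\ell\ge1$ and $\log(e/T)\lesssim\Lambda$. Divide the steps into blocks of duration between $\ell^2$ and $3\ell^2$. Markov operators contract total variation, so it is enough to obtain an error $O(\eta)$ for one block, uniformly in the initial point. Suppose that the block has $N$ steps.

Let $P_k$ be the transition operator of step $k$, let $W_k$ be the corresponding function $W$, and put $Q_k=H_{h_k^2}$, $g^k=g_{t_k}$ and $A_k=A(t_k)$. Since $t_k$ is comparable to $kh^2$,

$$\log N\lesssim\Lambda,\qquad\sum_{k=1}^Nh^2A_k\lesssim B\ell\Lambda.\tag{2.5}$$

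Both $P_1g$ and $g^1$ are within $O(hB)$ of $Q_1g$. For $k\ge1$, Taylor's formula, (2.2) and Lemma 2.2 give

$$P_{k+1}g^k=Q_{k+1}g^k+h_{k+1}^2\nabla W_{k+1}\cdot\nabla g^k+O(h^2\varepsilon A_k).$$

For $s\in[t_k,t_{k+1}]$, Duhamel's formula shows that $|\nabla g_s(y)-\nabla g^k(x)|\lesssim(|y-x|+h)A_k$. Inserting this into the same formula, we get

$$g^{k+1}=Q_{k+1}g^k+h_{k+1}^2\nabla\tilde U_{k+1}\cdot\nabla g^k+O(h^3BA_k),$$

where $\tilde U_{k+1}$ is the average of $H_\tau U_{k+1}$ over $0\le\tau\le h_{k+1}^2$.

The difference $D_k=W_{k+1}-\tilde U_{k+1}$ satisfies $\|D_k\|\lesssim\varepsilon$ and $\|\nabla D_k\|\lesssim B\Lambda$. Put $G_k=h_{k+1}^2D_k\nabla g^k$. Since $\nabla D_k\cdot\nabla g^k=\operatorname{div}(D_k\nabla g^k)-D_k\Delta g^k$, we have

$$P_{k+1}g^k-g^{k+1}=\operatorname{div}G_k+O(h^2\varepsilon A_k),\tag{2.6}$$

$$\|G_k\|\lesssim h^2\varepsilon t_k^{-1/2},\qquad\|\operatorname{div}G_k\|\lesssim h^2A_k.$$

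Define the corrector by $c_1=0$ and $c_{k+1}=Q_{k+1}c_k+\operatorname{div}G_k$. For $k\ge2$,

$$c_k=\operatorname{div}G_{k-1}+c_k',\qquad c_k'=\sum_{j=1}^{k-2}H_{t_k-t_{j+1}}\operatorname{div}G_j.$$

The heat kernel estimates give

$$\|c_k'\|\lesssim\sum_{j}\frac{h^2\varepsilon}{\sqrt{t_j(t_k-t_{j+1})}}\lesssim\varepsilon,\qquad
\|\nabla c_k'\|\lesssim\sum_j\frac{h^2\varepsilon}{\sqrt{t_j}\,(t_k-t_{j+1})}\lesssim\frac{\varepsilon\Lambda}{\sqrt{t_k}}.$$

Therefore

$$\|(P_{k+1}-Q_{k+1})c_k\|\lesssim hB\,\|\operatorname{div}G_{k-1}\|+h^2B\Lambda\,\|\nabla c_k'\|\lesssim h^2\varepsilon\Lambda A_k.$$

Together with (2.6), this yields

$$\|P_{k+1}(g^k+c_k)-(g^{k+1}+c_{k+1})\|\lesssim h^2\varepsilon\Lambda A_k.$$

The operators $P_k$ are contractions in the supremum norm, so these errors add. By (2.5) their sum is $O(\eta)$. Finally, $\|c_N\|\lesssim\varepsilon+h^2A_{N-1}\lesssim\eta$. Hence $\|P_N\cdots P_1g-g^N\|\lesssim\eta$ for every smooth $g$ with $\|g\|\le1$. ◇

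## 3 – Proofs of the convergence theorems

We use a theorem of Holley, Kusuoka and Stroock ([HKS]). If $G$ is a smooth function on a compact connected Riemannian manifold, then the spectral gap of $\frac12\Delta-\frac1{2T}\nabla G\cdot\nabla$ is

$$\exp\big(-(\operatorname{dep}(G)+o(1))/T\big)\qquad\text{as }T\to0.$$

Changing $G$ by at most $\zeta$ changes the depth by at most $4\zeta$. By the variational formula, it changes the gap by a factor of at most $e^{2\zeta/T}$. Thus, if smooth potentials converge uniformly to $F$ while $T\to0$, their gaps are $\exp(-(\operatorname{dep}(F)+o(1))/T)$.

**Proof of Theorem 1.1:** In either case we can choose $s',s$ such that

$$\limsup_n\frac{\operatorname{dep}(F)}{T_n\log n}<s'<s<\min\{1-2b,\ (2a-1)b\}.$$

For large $n$, let $m$ be the largest index for which $t=\sum_{k=m}^{n-1}T_k\delta_k^2\ge n^s$. Then $n-m=O(n^{s+2b}\log n)=o(n)$, and so $1/T_n-1/T_m\to0$.

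Condition on $X_m=x$ and apply Theorem 2.1 with $\delta=\delta_m$ and $T=T_n$. In both cases $\ell=n^{-o(1)}$; in case (a) this is because $e^{1/T_n}=n^{o(1)}$. The error in replacing $X_n$ by $Y_t$ is therefore

$$n^{s-(2a-1)b+o(1)}\longrightarrow0.$$

At an additional cost $O(1/n)$, we may start $Y$ uniformly in the ball of radius $\ell/n$ around $x$.

Let $\bar\pi_k$ be the probability measure proportional to $e^{-\bar F/T_k}$. Let $\chi_k$ be the chi-square divergence from $\bar\pi_k$ of the law of $Y$ at the beginning of step $k$. Then $\chi_m\le n^{O(1)}$.

During each step the spectral gap is at least $n^{-s'}$. Since $0\le\bar F\le1$, we also have $\bar\pi_k\le e^{1/T_{k+1}-1/T_k}\bar\pi_{k+1}$. Consequently

$$1+\chi_{k+1}\le e^{1/T_{k+1}-1/T_k}\big(1+e^{-2n^{-s'}h_k^2}\chi_k\big),$$

and by induction

$$1+\chi_n\le e^{1/T_n-1/T_m}\big(1+e^{-2n^{s-s'}}\chi_m\big)\longrightarrow1.$$

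All the estimates are uniform in $x$. Since $\|\bar F-F\|/T_n\to0$, we have $d_{TV}(\bar\pi_n,\pi_{T_n})\to0$, which proves the first assertion. The second follows from the continuity of $F$. ◇

At low temperatures the global spectral gap may be far too small for Theorem 1.2. We use only mixing near the global minima, as in the method of weak Poincaré inequalities ([RW]).

**Proof of Theorem 1.2:** Here constants may depend on $d,L,\kappa$ and the size of $\mathcal M$. Consider stage $j$, write $q=q_j$, and put

$$R=R_j=c_1\log q,\qquad c_1^{-1}=4\sqrt d\,(d+3)L/\kappa+d+4.$$

We prove the theorem with $c=c_1/2$. We may assume that $R_0\ge1/2$, since otherwise the assertion is trivial for large $C$.

We claim that if the stage starts at a point $x$ with $F(x)-F_*\le2RT$, then

$$\mathbb P\big(F(Z_j)-F_*>RT\big)\lesssim(j+1)^2q^{-c_1/2}.\tag{3.1}$$

By (1.1), we have $\ell=T/L$, $t=qT^2$ and $\Lambda\lesssim j+1+\log q$. By Theorem 2.1 we may replace $Z_j$ by $Y_t$ at a cost $O(\Lambda^2/q)$. At a further cost $O(e^{-R})$, we may start $Y$ uniformly in the ball of radius $e^{-R}\ell$ around $x$.

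Let $\bar\pi$ be the invariant probability measure of $Y$. We have $\|\bar F-F\|\lesssim T$ and

$$\kappa\operatorname{dist}(\cdot,\mathcal M)\le F-F_*\le L\operatorname{dist}(\cdot,\mathcal M).$$

Hence the density of $\bar\pi$ is comparable to $T^{-d}e^{-(F-F_*)/T}$, and

$$\bar\pi\{F-F_*>rT\}\lesssim e^{-r/2}\qquad(r\ge0).\tag{3.2}$$

The initial density of $Y$ with respect to $\bar\pi$ is $O(e^{(d+2)R})$. Let $f$ be its density at time $t$. The maximum principle and the spectral theorem give

$$\|f\|\lesssim e^{(d+2)R},\qquad\int|\nabla f|^2d\bar\pi\lesssim\frac{e^{(d+2)R}}{qT^2}.$$

Put $\rho=2(d+3)R/\kappa$. For $z\in\mathcal M$, let $I_z\subset X$ consist of the points whose coordinates are all within $\rho T$ of those of $z$. By (S) and (3.2), the measure $f\,d\bar\pi$ gives mass $O(e^{-R})$ to the complement of $\bigcup_zI_z$.

Each $I_z$ is a product of arcs or circles. Its Poincaré constant for Lebesgue measure is $O(\rho^2T^2)$, and $\bar F/T$ oscillates on it by at most $2\sqrt dL\rho$. If $f_z$ is the $\bar\pi$–mean of $f$ on $I_z$, the choice of $c_1$ gives

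$$\int_{I_z}|f-f_z|^2d\bar\pi\lesssim\rho^2e^{2\sqrt dL\rho}\,\frac{e^{(d+2)R}}q\lesssim e^{-R}.$$

Also $f_z\le1/\bar\pi(I_z)\lesssim1$. By the Cauchy–Schwarz inequality and (3.2), the set $I_z\cap\{F-F_*>RT\}$ has mass $O(e^{-R/2})$ under $f\,d\bar\pi$. This proves (3.1).

The hypothesis of (3.1) holds at stage 0, because $2R_0\ge1$. Success at stage $j$ implies the hypothesis at stage $j+1$, because $R_j2^{-j}\le2R_{j+1}2^{-j-1}$. Finally, $n_j\le2^{j+1}q_j^5$, so $R_j2^{-j}\le q_j^6/n_j$. Summing (3.1) over $j$ completes the proof. ◇

## 4 – A counterexample at the critical exponent

We add to a harmless problem some rare examples whose errors form a fine periodic pattern. Every student fails on one third of them, so they do not affect the shape of $F$. By (2.2), the displacement they cause has mean zero over a period.

However, one such example changes the position of the student within the period, and this biases the effect of the next one. If these examples have probability $p$, the resulting drift is of order $p^2\delta/T$ per step. Condition (H$_{1/2}$) permits $p\approx\sqrt\delta$. The drift is then of order $\delta^2/T$ and overwhelms the drift of order $\delta^2$ caused by $F$. The mechanism is that of a Brownian ratchet (compare [Bu]).

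For an interval $I$ with center $z$ and half-length $r$, put

$$U_I(y)=\tfrac12(r-|y-z|)_+^2,\qquad j_I(y)=(y-z)\mathbf 1_I(y),$$

and extend both functions with period 4. The map $y\mapsto y-U_I'(y)$ sends each point of $I+4\mathbb Z$, other than a midpoint, to the nearest endpoint. It fixes all other points. For every 4–periodic $C^1$ function $\chi$, Fubini's theorem gives

$$\int_0^4\big(\chi(y-U_I'(y))-\chi(y)\big)\,dy=\int_0^4\chi'j_I.\tag{4.1}$$

A *pattern* is a set $I+s+4\mathbb Z$, where $s$ is uniform in $[0,s_0]$ and $I$ is chosen uniformly from the list

$$(-1,1),\quad(-1,-\tfrac12),\quad(-\tfrac12,0),\quad(0,1),\quad(1,3),\quad(1,3).$$

Every point belongs to the pattern with probability $1/3$. Let $U(y)$, $j(y)$ and $J\chi(y)$ be the averages over $(I,s)$ of $U_I(y-s)$, $j_I(y-s)$ and $\chi(y-U_I'(y-s))$, respectively. Put

$$\mu=-U',\qquad\chi=\int_0^\infty H_t\mu\,dt,\qquad\zeta=J\chi-\chi.$$

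These functions are continuous and 4–periodic, and $-\chi''/2=\mu$.

**Lemma 4.1.** *If $s_0>0$ is small enough, the mean $\bar\zeta$ of $\zeta$ is not zero.*

**Proof:** Since $\chi'-2U$ is constant and $j$ has mean zero, (4.1) gives $\bar\zeta=\frac12\int_0^4Uj$. This expression is continuous at $s_0=0$, so we compute it there.

We have $\int U_Ij_I=0$ by symmetry, and disjoint intervals contribute nothing. If $I_0=(-1,1)$ and $I\subset(0,1)$ has center $z$ and half-length $r$, then

$$\int(U_{I_0}j_I+U_Ij_{I_0})=-\tfrac23(1-z)r^3+\tfrac13zr^3=\tfrac13(3z-2)r^3.$$

Reflecting $I$ about 0 reverses the sign. Hence

$$36\int_0^4Uj=-\tfrac1{48}+\tfrac5{768}-\tfrac1{768}=-\tfrac1{64}.\qquad\diamond$$

**Proof of Theorem 1.3:** Fix $s_0$ as in the lemma, and write $|x|\in[0,\frac12]$ for the distance from $x$ to 0 on the circle.

An example of level 0 is a number $v$, uniform in $[0,1]$; the student $x$ errs on it when $v<\cos^2(2\pi x)$. An example of level $k\ge1$ is a pattern; the student errs on it when $|x|/\rho_k$ belongs to the pattern. Here $\rho_k=\delta_{N_k}/2$, and the integers $N_k$ are chosen below. Level $k\ge1$ has probability $p_k=\sqrt{\rho_k}$, and level 0 has the remaining probability $p_0$.

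For an example of level $k$, the error varies on a given ball of radius $r$ with probability $O(\min(1,r/\rho_k))$. So the levels below $k$ satisfy (H$_1$) with a constant $L_k$ which depends only on $N_1,\dots,N_{k-1}$. Choose $N_k$ inductively so large that

$$p_1\le\tfrac14,\qquad p_{k+1}\le\rho_k^3,\qquad L_k\le T_{N_k}^{-1/2}.$$

Then $\sum_k\sqrt{\rho_k}\min(1,r/\rho_k)\lesssim\sqrt r$. Thus (H$_{1/2}$) holds, and so does assertion (a).

To prove (b), let $k\to\infty$ and write

$$n=N_k,\quad\delta=\delta_n,\quad T=T_n,\quad\rho=\rho_k,\quad p=p_k,\quad N=\lceil\delta^{-2}\rceil,$$

$$\sigma^2=4T,\qquad\theta=\frac{p^2\rho}{\sigma^2}=\frac{\delta^2}{16T}.$$

By admissibility, $p/T\to0$, $N\sigma^2\to\infty$ and $N=o(n)$. In particular $\delta_m/\delta\to1$ and $T_m/T\to1$ for $n\le m\le n+2N$. All the limits below are uniform in $m$ and in the position of the student.

*The limiting step.* In the variable $y=x/\rho$, let $Q_m$ be the Gaussian step at time $m$. Its variance is $\sigma^2(1+o(1))$. Let $J_m$ be the step (0.1) on the whole line, with the indicator of a pattern as error function, averaged over the patterns. Let $\mu_m$ be its mean displacement. By (2.2), $\mu_m$ is the derivative of a periodic function, so its mean is exactly zero.

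Every step (0.1) satisfies

$$\mathbb P(|u|>r\delta_m)\le2e^{-(r^2-1)/2}\qquad(r\ge1).\tag{4.2}$$

From a point of a pattern, the nearest endpoint can be reached with $|u|^2/\delta_m^2\le\frac14+o(1)$, which is less than the cost of an error. By Laplace's method, for fixed $(I,s)$ and almost every $y$, the displacement converges in mean to $-U_I'(y-s)$. Averaging over $s$ makes the convergence uniform in $y$. Thus $\mu_m\to\mu$ and $J_m\chi\to J\chi$.

*The correctors.* Define

$$\chi_m=\sum_{i=m}^{n+2N}Q_m\cdots Q_{i-1}\mu_i,\qquad\text{so that}\quad\chi_m=\mu_m+Q_m\chi_{m+1}.\tag{4.3}$$

The heat semigroup decays exponentially on periodic functions of mean zero. Comparison with a Riemann sum therefore gives $\sigma^2\chi_m\to\chi$ for $n\le m\le n+N$. Let $\xi$ be a periodic $C^2$ solution of $-\xi''/2=\zeta-\bar\zeta$.

Fix a smooth $\psi\ge0$ with compact support in $(0,\frac12)$. Put $\varphi(x)=\int_0^{|x|}\psi$ and

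$$\Phi_m(x)=\varphi(x)+\psi(|x|)\big(p\rho\,\chi_m(y)+\theta\sigma^{-2}\xi(y)\big),\qquad y=|x|/\rho.$$

The second term is $O(p\theta/\delta)$. If $P_m$ is the transition operator at time $m$, we claim that

$$P_m\Phi_{m+1}-\Phi_m=\theta\,\bar\zeta\,\psi(|x|)+o(\theta)\qquad(n\le m<n+N).\tag{4.4}$$

*Verification of (4.4).* By symmetry take $x\in[0,\frac12]$. On fixed neighborhoods of 0 and $\frac12$, the functions $\Phi_m$ are constant and independent of $m$. Near these points (4.4) therefore follows from (4.2).

Away from these points, (4.2) allows us to replace the step of level $k$ by $J_m$, with an exponentially small error. The higher levels have total probability $O(\rho^3)=o(\theta)$. Up to these errors,

$$P_m=Q_m+p(J_m-Q_m)+S_m,$$

where $S_m$ comes from the levels below $k$. By Lemma 2.2 with $a=1$,

$$\|S_mg\|\lesssim L_k\min\big\{\delta T^{-1/2}\|g\|,\ \delta^2\log(e/T)\|g'\|\big\}.$$

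Apply the second bound to $\varphi$ and the first to $\Phi_{m+1}-\varphi$. Since $L_k\le T^{-1/2}$, we get $S_m\Phi_{m+1}=o(\theta)$.

Next, $Q_m\varphi-\varphi=O(T\delta^2)=o(\theta)$. Freezing the factor $\psi$ at its value at $x$ costs $O(p\theta)$. The operator $p(J_m-Q_m)$ applied to the term containing $\xi$ gives $O(p\theta/T)=o(\theta)$. Four terms remain:

$$\begin{aligned}
p(J_m-Q_m)\varphi&=p\rho\,\psi\,\mu_m+o(\theta),\\
p\rho\,\psi\,(Q_m\chi_{m+1}-\chi_m)&=-p\rho\,\psi\,\mu_m,\\
p^2\rho\,\psi\,(J_m-Q_m)\chi_{m+1}&=\theta\,\psi\,\zeta+o(\theta),\\
\theta\sigma^{-2}\psi\,(Q_m\xi-\xi)&=\theta\,\psi\,(\bar\zeta-\zeta)+o(\theta).
\end{aligned}$$

The first and last equalities follow from Taylor's formula. The second is (4.3), and the third uses $\sigma^2\chi_{m+1}\to\chi$. Their sum is (4.4).

*Conclusion.* Take expectations in (4.4) and sum over $m$. The functions $\Phi_m$ are uniformly bounded, $N\theta\ge1/(16T)\to\infty$, and $\bar\zeta\ne0$. Therefore

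$$\frac1N\sum_{m=n}^{n+N-1}\mathbb E\,\psi(|X_m|)\longrightarrow0.$$

Since $\psi$ is arbitrary, the averaged law of $X_m$ concentrates on $\{0,\frac12\}$, which is the set of maximizers of $F$. Hence there are times $m_k\to\infty$ with $\mathbb EF(X_{m_k})\to\max F$, and (b) follows. ◇

## 5 – Concluding remarks

The counterexamples of [Th] are consistent with our results, since they concern the process at temperature zero. Theorem 1.1 supplies the missing rates. Theorem 1.3 exhibits a different obstruction, which is present at positive temperature and has nothing to do with local minima. It cannot be detected from $F$: the same function $F$ arises from the error function $\mathbf 1\{v<F(x)\}$, with $v$ uniform in $[0,1]$, and that one satisfies (H$_1$).

The critical exponent is a property of the rule (0.1); we do not claim that it limits every on-line rule. We have not shown that the constant in Theorem 1.1(b) is optimal, and we do not know whether the logarithmic factor in Theorem 1.2 can be removed. The dimension is fixed throughout, and no claim is made about efficiency as it grows.
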